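# Reverse Hashing When the Flow Key Is Chosen Afterwards: Algorithms, Lower Bounds, and Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A reversible sketch finds the flows whose traffic changed most between two intervals, but the header fields that define a flow must be fixed before recording. With $q$ fields there are $2^q$ choices. We study sketches that allow the choice to be made afterwards, with error at most a fraction $\phi$ of the total change *under the chosen definition*.

Let $L=\log(1/\phi)$, with $5\le L\le q/2$. We show that the memory required is $2^{\Theta(\sqrt{qL})}$, up to factors polylogarithmic in the key space size and the traffic volume. The upper bound is a linear sketch based on modular hashing. It lists at most $2/\phi$ keys, including all heavy changes, and one choice of hash functions works for all streams and all definitions. The lower bound holds for every randomized one-pass algorithm, on streams of length polynomial in the key space size.

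We also trade memory for recording speed. For $L\le\alpha\le\sqrt{qL}$, it suffices to use $2^{O(\alpha)}$ memory accesses per packet and $2^{O(qL/\alpha)}$ counters, again up to polylogarithmic factors. Up to constants in the exponents, this curve is optimal among sketches whose hash tables are rolled up to the chosen definition one table at a time. We give applications to prefix hierarchies, general aggregate queries and other error norms. All results are asymptotic.

## I. Introduction

A change detector has to be told what a flow is before the traffic arrives, and different events show up under different definitions. A flood is visible under the destination address and port, and a scan under the source address. The intrusion detection system of Schweller *et al.* [1] runs three reversible sketches to cover floods and two kinds of scan. An operator investigating a new incident may need a definition that nobody recorded.

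Suppose that a key has $q$ fields and that any subset may later be selected. The fields can be addresses, ports and flags, or single bits if arbitrary wildcard masks are allowed. One sketch per subset multiplies both the memory and the number of memory accesses by $2^q$.

For heavy *hitters* this cost can be avoided, since a sample of packets can be projected onto any subset [2], [3]. Heavy *changes* are harder. Suppose that every client repeats its traffic from a new source port, and one server also receives a small extra burst. Under the full key almost everything has changed. Under the destination address, the burst is the only change. A detector in the sense of [1], [4], [5] must find it, because the threshold is a fraction of the total change under the key in use. Sampling packets, or sampling from the full-key difference vector [6], gives an error proportional to the irrelevant churn.

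We answer the following questions.

- How much memory does it take to support every flow definition?
- Can the heavy keys be recovered without searching the key space?
- How few memory accesses per packet suffice?

Our starting point is the modular hashing of [1], which hashes each word of a key separately and concatenates the results. It was introduced to speed up reversal. It has a second useful property: a field can be summed out of the table after recording. IP mangling, which [1] needs for accuracy, mixes the fields and destroys this property. We omit the mangling and restore accuracy in the decoder.

We make the following contributions. Here $L=\log(1/\phi)$ lies in $[5,q/2]$, and polylogarithmic factors are suppressed.

- We give a linear sketch with $2^{O(\sqrt{qL})}$ counters that supports all $2^q$ definitions and is reversed in time $2^{O(\sqrt{qL})}$. Its guarantee holds even against an attacker who knows the hash functions.
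- We prove that every randomized one-pass algorithm needs $2^{\Omega(\sqrt{qL})}$ bits, even to estimate the change of one key.
- We achieve the trade-off $\log(\text{accesses})\cdot\log(\text{counters})=O(qL)$, from $\phi^{-O(1)}$ accesses up to the point of least memory. We prove a matching bound for sketches built from arbitrary hash functions, provided that each table is rolled up separately.
- For $q$ fields of $b\ge q$ bits, with a prefix length chosen afterwards in each field, we show that the memory is $b^{\Theta(\sqrt{qL})}$.
- For one-bit fields and fixed $\phi$, we show that absolute change is a critical case. With error measured in $\ell_p$, the memory is polynomial in $q$ for $p<1$, is $2^{\Theta(\sqrt q)}$ for $p=1$, and is $2^{\Theta(q)}$ for $p>1$.

To our knowledge, no upper bound subexponential in $q$ and no superpolynomial lower bound were known for the absolute change problem.

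Section II states the problem and the main theorems. Sections III and IV describe recording and reversal. Section V proves the lower bounds and Section VI gives applications. Section VII discusses related work, and Section VIII concludes.

## II. Overview

### A. Data Stream Model

A key is a tuple $x=(x_1,\dots,x_q)$ of nonempty bit strings of fixed lengths. The total length is $\ell$, and $n=2^\ell$. Logarithms are base 2. Let $U_1(x)$ and $U_2(x)$ be the traffic of $x$ in two intervals, and let $v=U_2-U_1$.

For a set $G$ of fields, let $x^G$ be $x$ with every field outside $G$ set to zero. The *roll-up* of $v$ to $G$ and its total change are

$$v_G(y)=\sum_{x:\,x^G=y}v(x),\qquad D_G=\|v_G\|_1 .$$

A key $y$ is a *heavy change key under $G$* if $|v_G(y)|\ge\phi D_G>0$.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $q$ | number of fields |
| $\ell=\log n$ | key length in bits |
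| $G$ | fields selected after recording |
| $v_G$, $D_G$ | change vector and total change under $G$ |
| $\phi$, $L$ | threshold, and $\log(1/\phi)$ |
| $A$ | number of hash functions drawn |
| $s$ | maximum length of a hash value |
| $c_k$ | weight of a bucket at Hamming distance $k$ |

### B. Problem Formulation

**The Roll-up Problem**

*Input:* A sketch of $v$, and a set $G$ chosen after recording.

*Output:* At most $2/\phi$ keys, including every heavy change key under $G$, each with an estimate of its change that is correct to within $\phi D_G$.

The list may contain light keys. The problem does not ask for $D_G$, or for a certificate that a listed key is heavy. Either would require $2^{\Omega(q)}$ bits (Section V-B).

Our main lower bounds apply to the easier *point query*: given $G$ and $y$, estimate $v_G(y)$ to within $\phi D_G$.

To count memory accesses we use the following model. A *table sketch* consists of hash tables, each with an arbitrary hash function $h$ and sign function $\mathrm{sgn}$. Bucket $\xi$ holds $\sum_{h(x)=\xi}\mathrm{sgn}(x)v(x)$, so a packet makes one access per table.

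A linear combination of the buckets of one table is *$G$-measurable* if its value depends only on $v_G$. The sketch is *rolled up separately* if its answer for $G$ depends on the stream only through these combinations. The decoder may combine their values across tables in any way. This model includes one $k$-ary sketch per definition, modular hashing, and our construction.

### C. Main Results

*Theorem 1:* Let $1\le L\le\alpha\le\sqrt{qL}$. There is a table sketch, rolled up separately, with

$$2^{O(\alpha)}\log^3 n\ \text{ tables}\qquad\text{and}\qquad 2^{O(qL/\alpha)}\log^3n\ \text{ counters.}$$

With probability at least $1-1/n$ over its hash functions, it solves the roll-up problem for all real vectors $v$ and all $G$ simultaneously. Decoding takes $2^{O(qL/\alpha)}(\log n)^{O(1)}$ arithmetic operations.

Taking $\alpha=\sqrt{qL}$ gives $2^{O(\sqrt{qL})}\log^3n$ counters. By linearity, $v$ may also be a forecast error or a sum over several routers.

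*Theorem 2:* Let $5\le L\le q/2$. Any randomized one-pass algorithm that answers a point query, revealed after the stream, with probability at least $2/3$ uses at least $\frac1{50}2^{\sqrt{qL/20}}$ bits. This holds for one-bit fields and streams of $2^{O(q)}$ unit packets, even if random bits are stored for free.

*Theorem 3:* Let $5\le L\le\alpha\le\beta$. Suppose that a randomized table sketch, rolled up separately, has at most $2^\alpha$ tables and $2^\beta$ counters, and answers each point query with probability at least $2/3$. Then $\alpha\beta\ge qL/3000$.

## III. Streaming Data Recording

Fix

$$\epsilon=\phi^2/16,\qquad \tau=\frac{L}{2\alpha}\le\frac12 .$$

### A. Thin Modular Hashing

A *thin modular hash function* $h$ selects each field independently with probability $2\tau$. For each selected field $w$, it draws a uniform bit string $a_w$ and outputs the bit $\langle a_w,x_w\rangle \bmod 2$. The value $h(x)$ is the concatenation of these bits.

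Write $|\cdot|$ for Hamming weight. We use three properties.

1. $h(x\oplus y)=h(x)\oplus h(y)$.
2. $h(x^G)$ is obtained from $h(x)$ by clearing the bits of fields outside $G$.
3. If $z$ has exactly $j$ nonzero fields, then $|h(z)|$ has the distribution $\mathrm{Bin}(j,\tau)$.

Two keys that differ in one field collide with probability $1-\tau$, so the bucket of a key gives a poor estimate of its change. We will use all buckets, weighted by their Hamming distance from that bucket.

### B. Bucket Weights

Weights of the following quality are known from lossy population recovery [7], [8]. We give a formula and a short proof.

*Lemma 1:* Let $\lambda=2\ln(4/\epsilon)$ and $W=(1+\lambda)(4/\epsilon)^{1/\tau}$. There are reals $c_0,c_1,\dots$ with $|c_k|\le W$ such that for every $j\ge0$,

$$\left|\mathbb E\,c_{\mathrm{Bin}(j,\tau)}-\mathbf 1[j=0]\right|\le\epsilon/4 .$$

*Proof:* Let $c_k$ be the Taylor coefficients of

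$$F(\zeta)=\Big(\tau+\frac{1-\tau}{\omega}\Big)\big(1-e^{-\lambda\omega}\big),\qquad \omega=1+\frac{\zeta}{\tau(1-\zeta)} .$$

The expression is entire in $\omega$, so $F$ is analytic for $|\zeta|<1$. On this disc, $\mathrm{Re}\,\omega>-1/(2\tau)$. Hence

$$|1-e^{-\lambda\omega}|\le2e^{\lambda/(2\tau)},\qquad \Big|\frac{1-e^{-\lambda\omega}}{\omega}\Big|=\Big|\int_0^\lambda e^{-t\omega}dt\Big|\le\lambda e^{\lambda/(2\tau)} .$$

So $|F|\le W$, and Cauchy's estimate gives $|c_k|\le W$.

For small $u$, put $\zeta=\tau u/(1-(1-\tau)u)$. Then $\omega=1/(1-u)$, and

$$\sum_j u^j\,\mathbb E\,c_{\mathrm{Bin}(j,\tau)}=\sum_k\frac{c_k(\tau u)^k}{(1-(1-\tau)u)^{k+1}}=\frac{F(\zeta)}{1-(1-\tau)u}=1-e^{-\lambda/(1-u)} .$$

For $|u|<1$ we have $\mathrm{Re}\,\frac1{1-u}>\frac12$. Every Taylor coefficient of $e^{-\lambda/(1-u)}$ therefore has absolute value at most $e^{-\lambda/2}=\epsilon/4$. ■

Set

$$A=\lceil32W^2\epsilon^{-2}\ln(2n^2)\rceil,\qquad s=\lceil\log(4We^{2\tau q}/\epsilon)\rceil .$$

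Draw $A$ independent thin hash functions, and discard those that select more than $s$ fields. From now on, $i$ and $i'$ range over the remaining ones. Define

$$K(z)=\frac1A\sum_i c_{|h_i(z)|}.$$

*Lemma 2:* With probability at least $1-1/n$,

$$|K(z)-\mathbf 1[z=0]|\le\epsilon\quad\text{for every key } z. \tag{1}$$

*Proof:* If $J$ is the set of selected fields, then $\mathbb E\,2^{|J|}=(1+2\tau)^q\le e^{2\tau q}$. A function is thus discarded with probability at most $\epsilon/(4W)$. By property 3 and Lemma 1, $\mathbb E K(z)$ is within $\epsilon/2$ of $\mathbf 1[z=0]$.

The value $K(z)$ is an average of $A$ independent variables in $[-W,W]$. By Hoeffding's inequality, it deviates from its mean by more than $\epsilon/4$ with probability at most $2\exp(-A\epsilon^2/(32W^2))\le n^{-2}$. Take a union bound over $z$. ■

The unused $\epsilon/4$ allows the weights to be rounded. The rest of the upper bound is deterministic and assumes only (1).

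### C. Tables and Roll-up

Let $x^{\le t}$ be $x$ with all bits after the first $t$ cleared. For every $t\in\{1,\dots,\ell\}$ and every pair $i,i'$, we keep a table $C_{t,i,i'}$. An update to $x$ is added to the bucket

$$\big(h_i(x),\ h_{i'}(x^{\le t})\big).$$

There are at most $\ell A^2$ tables, each with at most $4^s$ buckets.

*Lemma 3:* For every $G$, each table of $v_G$ can be computed in one pass over the corresponding table of $v$.

*Proof:* Clearing fields commutes with taking a prefix. By property 2, the bucket of $x^G$ is obtained from the bucket of $x$ by clearing a fixed set of index bits. Add each counter to the bucket with the cleared index. ■

Changes that cancel under $G$ cancel exactly in this step. It remains to decode an arbitrary real vector $u=v_G$ from its own tables, with error proportional to $\|u\|_1$.

## IV. Reverse Hashing

### A. Why Prefix Sums Fail

For a given key $y$, we use the estimate

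$$\tilde u(y)=\sum_xu(x)K(x\oplus y)=\frac1A\sum_i\sum_\xi c_{|\xi\oplus h_i(y)|}\,C_{\ell,i,i}[\xi,\xi].$$

By (1),

$$|\tilde u(y)-u(y)|\le\epsilon\|u\|_1. \tag{2}$$

For a nonnegative vector, one could find the heavy keys by extending heavy prefixes. Here a large increase and a large decrease can share a prefix and cancel. Attaching a random sign to each full key would prevent that, but it would also prevent the cancellation needed in Lemma 3. We search by sums of squares instead.

### B. Estimating the Energy of a Prefix

For a prefix $\pi$ of length $t$, padded with zeros, define

$$E(\pi)=\sum_{x:\,x^{\le t}=\pi}u(x)^2 .$$

We use $K$ once to select the prefix and once more to square:

$$u_\pi(x)=u(x)K(x^{\le t}\oplus\pi),\qquad \tilde E(\pi)=\sum_{x,x'}u_\pi(x)u_\pi(x')K(x\oplus x').$$

*Lemma 4:* $\tilde E(\pi)$ can be computed from the tables with $O(A^24^s)$ operations on counters, and

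$$|\tilde E(\pi)-E(\pi)|\le\tfrac14\phi^2\|u\|_1^2 .$$

*Proof:* Compute

$$P_i[\xi]=\frac1A\sum_{i'}\sum_{\xi'}c_{|\xi'\oplus h_{i'}(\pi)|}\,C_{t,i,i'}[\xi,\xi'] .$$

By property 1, $P_i[\xi]=\sum_{h_i(x)=\xi}u_\pi(x)$. Therefore

$$\tilde E(\pi)=\frac1A\sum_i\sum_{\xi,\xi'}c_{|\xi\oplus\xi'|}\,P_i[\xi]P_i[\xi'] .$$

For the error, (1) gives

$$\big|\tilde E(\pi)-\|u_\pi\|_2^2\big|\le\epsilon(1+\epsilon)^2\|u\|_1^2,\qquad \big|\|u_\pi\|_2^2-E(\pi)\big|\le(2\epsilon+\epsilon^2)\|u\|_2^2 .$$

The sum is at most $4\epsilon\|u\|_1^2$. ■

### C. Algorithm

REVERSE($G$)

1. Roll up all tables to $G$. Start with a list containing the empty prefix.
2. For $t=1,\dots,\ell$, extend each listed prefix by 0 and by 1. Keep the $\lfloor2/\phi\rfloor$ extensions with the largest $\tilde E$, or all of them if there are fewer.
3. Output each remaining key $y$ with its estimate $\tilde u(y)$.

The algorithm does not need to know $D_G$.

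### D. Correctness and Complexity Analysis

*Proof of Theorem 1:* If $u=0$, all estimates are zero. Otherwise, let $y$ be a heavy key. By Lemma 4, every prefix of $y$ has $\tilde E\ge\frac34\phi^2\|u\|_1^2$.

Any prefix with such a value has $E\ge\frac12\phi^2\|u\|_1^2$, so the keys below it have total absolute value at least $\phi\|u\|_1/\sqrt2$. There are at most $\sqrt2/\phi$ such prefixes of each length. Thus no prefix of $y$ is ever dropped. The estimates are accurate by (2).

For the costs, $\log W=O(L/\tau)=O(\alpha)$. Hence $A=2^{O(\alpha)}\log n$ and

$$s=O(\alpha+qL/\alpha)=O(qL/\alpha).$$

There are at most $\ell A^2$ tables and $\ell A^24^s$ counters. The decoder evaluates at most $4\ell/\phi$ prefixes. ■

### E. Iterative Detection

Subtracting detected keys and repeating, as in [1], removes the largest changes from the error bound. Let $\Gamma$ be the $\ell_1$ norm of $v_G$ after its $k$ largest entries in absolute value are deleted.

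*Corollary 1:* Let $v$ be integral, with a known bound $N\ge\|v\|_1$. Take the sketch of Theorem 1 with $\phi=1/(6k)$. After $\lceil\log N\rceil+1$ runs of the decoder, one obtains $\hat u$ with $\|\hat u-v_G\|_\infty\le\Gamma/k$. In particular, if at most $k$ flows changed under $G$, they are recovered exactly.

*Proof:* Let $u=v_G$ and start with $u'=0$. Decode $u-u'$, whose tables are available by linearity, and add the result to $u'$. This gives $z$ with $\|z-u\|_\infty\le\phi e$, where $e=\|u-u'\|_1$.

Replace $u'$ by the $k$ largest entries of $z$. The error on these entries is at most $k\phi e$. The omitted entries of $u$ have mass at most $\Gamma+2k\phi e$. So the new error is at most $\Gamma+e/2$.

After $\lceil\log N\rceil$ rounds we have $e\le2\Gamma+1$, and the next $z$ is within $(2\Gamma+1)/(6k)$ of $u$. Round $z$ to integers. This is exact if $\Gamma=0$. If $\Gamma\ge1$, it at most doubles the error, which gives $\Gamma/k$. ■

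## V. Lower Bounds

In this section fields are single bits. The bounds extend to longer fields by using only two values of each.

### A. Changes Hidden from Small Sets of Fields

Identify keys with subsets of the fields. The *moments* of a vector $u$ are $\mu_T(u)=\sum_{x\supseteq T}u(x)$. They determine $u$ through

$$u(x)=\sum_{T\supseteq x}(-1)^{|T\setminus x|}\mu_T(u). \tag{3}$$

The moments of $u_G$ are the $\mu_T(u)$ with $T\subseteq G$.

Call $\psi$ *$r$-balanced* if $\mu_T(\psi)=0$ whenever $|T|<r$. Equivalently, $\psi$ is orthogonal to all polynomials of degree below $r$. The next construction is a tensor power of Špalek's dual polynomial for OR [9].

*Lemma 5:* For integers $j\ge2$ and $k\ge1$, there is a $k(j+1)$-balanced integer vector $\psi$ on $\{0,1\}^{kj^2}$ with $\psi(0)\ge18^{-k}\|\psi\|_1>0$.

*Proof:* First let $k=1$ and $g=j^2$. Put $Q=\{0,2\}\cup\{1,4,\dots,j^2\}$ and

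$$\psi(x)=(-1)^{|x|}\prod_{w\in\{0,\dots,g\}\setminus Q}(w-|x|).$$

The product has degree $g-j-1$, and parity is orthogonal to all polynomials of degree below $g$. So $\psi$ is $(j+1)$-balanced.

The vector is supported on Hamming weights in $Q$. Its absolute mass at weight $t\in Q$ is $m_t=g!/\prod_{w\in Q\setminus\{t\}}|w-t|$. Thus

$$\frac{m_{i^2}}{m_0}=\frac{4\,(j!)^2}{|i^2-2|\,(j-i)!\,(j+i)!}\le\frac4{|i^2-2|}\qquad(1\le i\le j).$$

These ratios sum to at most 8. The vector sums to zero and has constant sign at each weight, so $m_2\le9m_0$. Hence $\|\psi\|_1\le18\,\psi(0)$.

For general $k$, take the $k$-fold tensor product. Moments and norms multiply, and a set of fewer than $k(j+1)$ coordinates meets some block in at most $j$ coordinates. ■

The following rounding step keeps the hard streams short.

*Lemma 6:* Let $f:\{0,1\}^g\to[-1,1]$. Suppose that $\psi$ is real and $r$-balanced, with $\|\psi\|_1=1$ and $\langle\psi,f\rangle\ge\frac74\phi$. Then there is an $r$-balanced integer vector $\psi'$ with

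$$\langle\psi',f\rangle>\phi\|\psi'\|_1,\qquad\|\psi'\|_1\le4\cdot3^g/\phi .$$

*Proof:* Round the moments of $(3^{g+1}/\phi)\psi$ to integers. Zero moments remain zero. By (3), the vector becomes integral and moves by at most $\sum_T2^{|T|}=3^g$ in $\ell_1$. So $\langle\psi',f\rangle\ge\frac{17}4\cdot3^g$, while $\phi\|\psi'\|_1\le4\cdot3^g$. ■

### B. Memory

The first interval will have independent random moments. A moment of high order survives roll-up for few choices of $G$, so a small memory knows little about the ones that will matter.

*Lemma 7:* Let $1\le r\le g\le q$. Let $\psi^0,\psi^1$ be integer vectors on $\{0,1\}^g$, of $\ell_1$ norm at most $N$, whose difference is $r$-balanced. Suppose that a one-pass algorithm with $S$ bits is given a set $G$ of size $g$ after the stream, and finds $\sigma$ with probability at least $2/3$ whenever $v_G=\psi^\sigma$. Then

$$S\ge\tfrac1{50}(q/g)^r .$$

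Only streams of $O(8^qN)$ unit packets are needed.

*Proof:* *Step 1: the streams.* We may take $N$ to be a positive integer. Let $R=12\cdot2^qN$. Draw $Z_T$ independently and uniformly from $\{0,\dots,R-1\}$, for every set $T$ of fields. Let $u$ have these moments. By (3), $|u(x)|\le2^qR$.

Independently draw $G$ and $\sigma$ uniformly, and set

$$U_1(x)=u(x)+2^qR+N,\qquad U_2=(U_1)_G+\psi^\sigma,$$

where $\psi^\sigma$ is placed on the fields in $G$. Both vectors are nonnegative and integral, and $v_G=\psi^\sigma$. In each interval, packets arrive in sorted order.

Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ on this distribution. Its state $M$ after the first interval is then a function of $Z$.

*Step 2: the information needed.* Call $T\subseteq G$ *high* if $|T|\ge r$, and *low* otherwise. The low moments of $\psi^0$ and $\psi^1$ agree. So the answer is a fixed function of

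$$\big(G,\ M,\ Z_{\rm low},\ Z_{\rm high}+\mu_{\rm high}(\psi^\sigma)\big). \tag{4}$$

The laws of (4) for $\sigma=0$ and $\sigma=1$ must therefore be at total variation distance at least $1/3$.

Let $I$ be the average over $G$ of the mutual information $I(M;Z_{\rm high}\mid Z_{\rm low})$. By Pinsker's and Jensen's inequalities, replacing $Z_{\rm high}$ in the last entry of (4) by a fresh uniform copy changes the law by at most $\sqrt{I\ln2/2}$. Removing the shift then changes it by at most $2^gN/R\le1/12$. The resulting law does not depend on $\sigma$. Hence

$$2\big(\sqrt{I\ln2/2}+1/12\big)\ge1/3,$$

which gives $I\ge1/50$.

*Step 3: the information available.* Order all sets $T$ by size, breaking ties arbitrarily. Let $\iota_T$ be the mutual information between $M$ and $Z_T$, given all earlier variables. Then $\sum_T\iota_T\le S$.

Since the $Z_T$ are independent, conditioning on more of them can only increase the mutual information between $M$ and another one. The chain rule therefore gives, for each $G$,

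$$I(M;Z_{\rm high}\mid Z_{\rm low})\le\sum_{T\text{ high}}\iota_T .$$

A fixed set of size at least $r$ lies in $G$ with probability at most $(g/q)^r$. Thus $I\le S(g/q)^r$. ■

*Proof of Theorem 2:* Apply Lemma 5 with $k=\lfloor L/5\rfloor\ge L/10$ and $j=\lfloor\sqrt{q/(2k)}\rfloor\ge2$. Then

$$g=kj^2\le q/2,\qquad r=k(j+1)\ge\sqrt{qL/20},\qquad18^{-k}\ge\tfrac{16}9\phi .$$

Normalize the vector and apply Lemma 6, with $f$ the indicator of 0. This gives an $r$-balanced integer vector $\psi'$ of norm $2^{O(q)}$, with $\psi'(0)>\phi\|\psi'\|_1$. The sign of a correct estimate at $y=0$ distinguishes $v_G=\psi'$ from $v_G=-\psi'$. Apply Lemma 7. ■

Lemma 7 also explains the form of the output in Section II-B. Take $g=r=\lfloor q/2\rfloor$, let $\psi^0$ be the indicator of 0, and let $\psi^1(x)=\psi^0(x)+(-1)^{|x|}$. In the first case $D_G=1$ and key 0 carries all the change. In the second, $D_G=2^g+1$ and no key changes by more than 2. Estimating $D_G$, or certifying heaviness, thus requires $2^{\Omega(q)}$ bits.

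### C. Memory Accesses

We restrict the fields twice. The number of counters bounds the degree of everything that survives roll-up. A second restriction lowers the degree within each table until the vector of Lemma 5 is invisible.

*Proof of Theorem 3:* Take $\psi$ from Lemma 5 with $k=\lfloor L/5\rfloor$ and $j=\lceil2\alpha/k\rceil$. Put $g=kj^2$ and $r=k(j+1)$. Then $\psi(0)>\phi\|\psi\|_1$, and

$$r\ge\alpha+5,\qquad g/r\le j\le22\alpha/L,\qquad g\le49\alpha^2/L .$$

If $g>q/2$, then $\alpha\beta\ge\alpha^2\ge qL/98$ and we are done. Otherwise let $q'=\lfloor q/2\rfloor\ge q/3$.

Choose uniformly a set $G$ of $q'$ fields, a subset $V\subseteq G$ of size $g$, and values for the fields in $G\setminus V$. Set the fields outside $G$ to zero. Let $v$ be $\psi$ or $-\psi$, with equal probability, on the resulting subcube with free coordinates $V$. Query the point of this subcube that is zero on $V$. A correct answer reveals the sign. Fix the sketch's random bits so that it succeeds with probability at least $2/3$ on this distribution.

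Each combination of counters has the form $\langle f,v\rangle$, and we identify it with the multilinear polynomial $f$. It is $G$-measurable exactly when $f$ depends only on the fields in $G$.

*First restriction.* Order monomials by degree, breaking ties arbitrarily. The span of all counters has dimension at most $2^\beta$, so its elements have at most $2^\beta$ distinct leading monomials. Let $\Delta=\lceil\beta\rceil+3\le2\beta$.

If a $G$-measurable combination has degree above $\Delta$, then one of these leading monomials has more than $\Delta$ variables, all in $G$. This has probability at most $2^\beta2^{-\Delta-1}\le1/16$. Fix a $G$ for which it does not happen.

*A basis for each table.* A combination within one table is $f(x)=\mathrm{sgn}(x)a_{h(x)}$. Measurability imposes only equations of the form $a_\xi=\pm a_{\xi'}$. On each connected component of these equations, the solutions are either zero or the multiples of one $\pm1$ vector.

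The $G$-measurable combinations of the table therefore have a basis $f_1,f_2,\dots$ of $\{0,\pm1\}$-valued functions with disjoint supports. In particular, $\sum_i\mathbb E_x f_i(x)^2\le1$ for uniform $x$.

*Second restriction.* Restrict $f_i$ to the random subcube. If the restriction has degree exactly $d$, then some monomial of degree $d$ has a nonzero integer coefficient. The corresponding Fourier coefficient has absolute value at least $2^{-d}$. On the other hand, the expected sum of the squared Fourier coefficients at level $d$ is

$$\sum_T\hat f_i(T)^2\Pr\big[|T\cap V|=d\big]\le\binom\Delta d\Big(\frac g{q'}\Big)^d\,\mathbb E_x f_i(x)^2 .$$

Apply Markov's inequality and sum over $i$, $d$ and all tables. The probability that some restricted basis function has degree at least $r$ is at most

$$2^\alpha\sum_{d\ge r}\Big(\frac{4e\Delta g}{d\,q'}\Big)^d .$$

Suppose that $4e\Delta g/(rq')\le1/2$. Then this is at most $2^{\alpha+1-r}\le1/16$. So with probability at least $7/8$, every $G$-measurable combination of every table is orthogonal to $v$, and the answer does not depend on the sign. The success probability is then at most $9/16$, a contradiction.

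Hence $4e\cdot2\beta\cdot(22\alpha/L)\cdot(3/q)>1/2$, which gives $\alpha\beta\ge qL/3000$. ■

## VI. Applications

### A. Prefix Hierarchies

Traffic is often grouped by a prefix of each field [10]. With $q$ fields of $b$ bits, this gives $(b+1)^q$ definitions. We again measure error against the total change under the chosen one.

*Theorem 4:* Let $5\le L\le q/2$. A linear sketch with $(b+1)^{O(\sqrt{qL})}\log^3n$ counters solves the roll-up problem for all choices of prefix lengths. If $b\ge q$, every one-pass algorithm that answers a point query with probability at least $2/3$ needs at least $\frac1{50}b^{\sqrt{qL/20}/10}$ bits.

*Proof:* Use Theorem 1 with $\alpha=\sqrt{qL}$. Each table reads at most $2s=O(\sqrt{qL})$ fields. Keep a copy of it for every assignment of prefix lengths to those fields, and record truncated keys in the copy. For any query, the matching copies are the tables of the rolled-up vector.

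For the lower bound, take $\psi'$, $g$ and $r$ from the proof of Theorem 2. Use only field values with at most one nonzero bit, and name each by the position of that bit, or by 0. Keys are now elements of $\{0,\dots,b\}^q$. For $T$ in this set, let $\mu_T$ sum over the keys that agree with $T$ wherever $T$ is nonzero. Inclusion–exclusion inverts these moments as in (3).

Choose prefix lengths $l$ uniformly from $\{1,\dots,b\}^q$. The rolled-up vector corresponds to the *visible* moments, those with $T\le l$ coordinatewise. Place $\pm\psi'$ on the last retained bits of the first $g$ fields. Call a visible $T$ high if $T_w=l_w$ for at least $r$ fields $w$, and low otherwise. The sign affects only high moments, and at most $2^g$ of them. Steps 1 and 2 of Lemma 7, with $(b+1)^q$ in place of $2^q$, give $I\ge1/50$.

For a set $J$ of $r$ fields, let $P_J$ consist of the visible $T$ with $T_J=l_J$. These sets cover the high moments. For every other visible $T$, the tuple $T_J$ precedes $l_J$ lexicographically. Independence and the chain rule give

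$$I(M;Z_{\rm high}\mid Z_{\rm low})\le\sum_JI(M;Z_{P_J}\mid Z_{{\rm visible}\setminus P_J})\le\sum_JI\big(M;(Z_T)_{T_J=l_J}\mid(Z_T)_{T_J<_{\rm lex}l_J}\big).$$

For fixed $J$, the last term sums to at most $S$ over the $b^r$ values of $l_J$. Thus $I\le\binom qrS/b^r$. Since $r\ge\sqrt q/2$ and $b\ge q$,

$$50S\ge\Big(\frac{br}{eq}\Big)^r\ge\Big(\frac{\sqrt b}{2e}\Big)^r .$$

For $b\ge2^{10}$ this is at least $b^{r/4}$. For smaller $b$, the proof of Theorem 2 gives $50S\ge2^r\ge b^{r/10}$. ■

### B. General Aggregate Queries

Let the fields be bits, and fix a rule $f:\{0,1\}^g\to[-1,1]$. After the stream, a query names an ordered tuple $G$ of $g$ distinct fields. It asks for $\langle v_G,f\rangle$ to within $\phi D_G$.

Let $\deg_\phi f$ be the *approximate degree* of $f$, the least degree of a polynomial that is within $\phi$ of $f$ at every point. It governs the cost of these queries.

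*Theorem 5:* A deterministic linear sketch with $(q+1)^{\deg_\phi f}$ counters answers all such queries. If $\deg_{2\phi}f\ge1$, every one-pass algorithm with success probability at least $2/3$ needs at least $\frac1{50}(q/g)^{\deg_{2\phi}f}$ bits.

*Proof:* Store all moments of order at most $\deg_\phi f$. They determine $\langle v_G,P\rangle$ for the approximating polynomial $P$, and this is within $\phi D_G$ of the answer.

For the lower bound, let $r=\deg_{2\phi}f$. Linear programming duality gives an $r$-balanced $\psi$ with $\|\psi\|_1=1$ and $\langle\psi,f\rangle>2\phi$. Apply Lemma 6, and then Lemma 7 to $\pm\psi'$. ■

### C. Other Measures of Total Change

*Theorem 6:* Fix $p>0$ and $0<\phi\le1/32$. Consider one-bit fields and streams of at most $2^{Cq}$ unit packets, for a sufficiently large constant $C$. The one-pass memory needed for point queries with error $\phi\|v_G\|_p$ and success probability $2/3$ is

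$$q^{O(1)}\ \text{ if }p<1,\qquad 2^{\Theta(\sqrt q)}\ \text{ if }p=1,\qquad 2^{\Theta(q)}\ \text{ if }p>1 .$$

The last case parallels the heavy hitter lower bound of [3].

*Proof:* Theorems 1 and 2 give the case $p=1$.

For $p<1$, store all moments of order at most a constant $t$. Given $G$, find by exhaustive search an integer vector $u$ on $\{0,1\}^G$ that has the stored moments inside $G$ and minimizes $\|u\|_p$. Then $z=u-v_G$ is $(t+1)$-balanced, and $\|z\|_p\le2^{1/p}\|v_G\|_p$.

For any $y$, choose at most $t$ fields that distinguish $y$ from the $t$ other keys with largest $|z|$. The entries of $z$ that agree with $y$ on these fields sum to zero. Apart from $z(y)$, each has absolute value at most $t^{-1/p}\|z\|_p$. Hence $|z(y)|\le t^{1-1/p}\|z\|_p$, which is at most $\phi\|v_G\|_p$ for a large enough constant $t$.

For $p>1$, storing $v$ gives the upper bound. For the lower bound we may assume $p\le2$, since $\|\cdot\|_p$ does not increase with $p$. Let $g=\lfloor q/2\rfloor$ and $r=\lceil\gamma g\rceil$, where $0<\gamma<1/2$ has binary entropy $\eta<2(1-1/p)$. Put

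$$\theta(x)=\sum_{|T|<r}(-1)^{|T\cap x|},\qquad\psi(x)=2^g\,\mathbf 1[x=0]-\theta(x).$$

Then $\psi$ is integral and $r$-balanced. Parseval's identity and Hölder's inequality give $\|\theta\|_p\le2^{g/p+\eta g/2}\le2^{g-1}$ for large $g$. So $\psi(0)\ge\|\psi\|_p/3$, and Lemma 7 applies to $\pm\psi$. ■

## VII. Related Work

For a fixed flow definition, change detection by linear sketches goes back to [4], [5], and ExpanderSketch [11] combines optimal space with fast decoding. Modular hashing and iterative detection come from [1].

The closest work on choosing the key afterwards is that of Cormode, Dickens and Woodruff [3]. For insertion-only streams, they show that sampling handles projected $\ell_p$ heavy hitters for $p\le1$, while $p>1$ requires $2^{\Omega(q)}$ space. They also prove exponential bounds for projected norms. Subcube heavy hitters [2], CocoSketch [12] and randomized hierarchical heavy hitters [13] likewise support many keys, with errors that scale with traffic volume. Without deletions the $\ell_1$ norm is the same under every projection, so the cancellation studied here does not arise.

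Lemma 1 restates, in the form we need, results on lossy population recovery by Moitra and Saks [7] and Polyanskiy, Suresh and Wu [8]. Prefix extension for nonnegative populations is due to Dvir *et al.* [14], and searching by sums of squares is familiar from Kushilevitz and Mansour [15]. Separating a key from a few others by a few coordinates, as in Theorem 6, is the partial identification idea of Wigderson and Yehudayoff [16].

The exponent $\sqrt{qL}$ is the approximate degree of AND [17], [18]. Polynomial approximation was used for private release of marginals by Thaler, Ullman and Vadhan [19]. The degree–weight trade-offs used for that problem in [20] resemble our access–memory curve. Turning dual polynomials into communication lower bounds is the theme of the pattern matrix method [21]. Step 3 of Lemma 7 is the usual proof of Shearer's inequality, and the Fourier identity for random restrictions in Section V-C is standard [22].

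## VIII. Conclusion

One linear sketch can serve all $2^q$ flow definitions, each at the accuracy of its own total change. For $5\le L\le q/2$, the memory required is $2^{\Theta(\sqrt{qL})}$ up to polylogarithmic factors. Modular hashing attains this bound, as well as the optimal access–memory curve for tables that are rolled up separately.

The constants in our exponents are not optimized, and we make no claim of a practical gain for a five-field header. The hash functions are chosen at random. Theorem 3 does not cover sketches whose roll-up uses cancellation between different tables. Extending it to all linear sketches would give lower bounds superpolynomial in $q$ for static linear data structures that evaluate low-degree polynomials on $\{0,1\}^q$. We know of no technique for such bounds; see [23].
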